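\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}

\title{Size versus gap for linear relaxations of\\ hop constrained path polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how many inequalities a linear program with arbitrary auxiliary variables needs in order to approximate, within a factor $\rho$, the cost of a cheapest $(s,t)$-path with at most $p$ arcs. On the complete digraph with $n$ nodes the answer is $n^{2+o(1)}p/\rho$ for all $1\le\rho\le p\le n/2$. First, we compress the classical layered formulation to $O(p/\rho)$ layers by means of the Fej\'er kernel. Next, we prove the matching lower bound. It holds for every linear program that admits all paths with exactly $p$ arcs and implies the jump inequalities with right-hand side $1/\rho$ in place of $1$. Finally, we treat related polytopes, including the undirected ones, and show that one semidefinite constraint of order $O(n^2)$ implies all directed jump inequalities.
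\end{abstract}

\section{Introduction}

Let $D=(V,A)$ be a digraph with $n$ nodes, $m$ arcs and two terminals $s$ and $t$. We write $P^p(D)$ and $P^{\le p}(D)$ for the convex hulls of the incidence vectors of the simple $(s,t)$-paths with exactly $p$ arcs and with at most $p$ arcs. For nonnegative costs, the hop constrained shortest path problem is linear optimization over the dominant
\[H^p(D)=P^{\le p}(D)+\mathbb{R}^A_+ ,\]
which we assume to be nonempty. A polyhedron $Q\supseteq H^p(D)$ is a \emph{relaxation with gap at most $\rho$} if
\[\min\{cx\mid x\in Q\}\ \ge\ \rho^{-1}\min\{cx\mid x\in H^p(D)\}\qquad\text{for all }c\ge0 .\]
The \emph{size} of $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. Auxiliary variables and equations are not counted. We denote by $\xc_\rho(H^p(D))$ the least size of a relaxation with gap at most $\rho$. This is the model of Yannakakis \cite{Y}, in the approximate form of Braun et al.\ \cite{BFPS}.

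Two relaxations are classical. A unit flow with one cardinality constraint has size $O(m)$, but its gap can be of order $p$. The layered formulation, which has a copy of every arc for every position in the path (see Gouveia \cite{G}), is exact and has size $O(pm)$. Much polyhedral work has aimed at recovering the strength of the second formulation without its size. Dahl \cite{D} and Dahl and Gouveia \cite{DG} introduced the jump inequalities and their liftings. Stephan \cite{S} studied the facets of $P^p(D)$, gave a condition under which lifted jump inequalities define facets, and transferred facets to neighbouring path and cycle polytopes. Riedl \cite{R} continued the classification of jump inequalities. Gr\"otschel and Stephan \cite{GS} obtained all $0/1$ facets of the dominant by projecting the dynamic programming formulation.

In this paper we ask what can be achieved between the two classical relaxations by any choice of inequalities and variables. For the complete digraph $D_n$ we prove
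\begin{equation}\label{main}
\xc_\rho(H^p(D_n))=n^{2+o(1)}\,\frac p\rho\qquad\text{uniformly for }1\le\rho\le p\le n/2 .
\end{equation}
Thus the product of size and gap is essentially constant along the optimal curve. For $p=\lfloor n/2\rfloor$, every relaxation of size $n^{3-\gamma}$ with $0\le\gamma\le1$ has gap at least $n^{\gamma-o(1)}$, and this is attained. In particular, no polynomial saving over the layered formulation is possible even if the gap is allowed to be $n^{o(1)}$.

We know of no published lower bound for approximate formulations of these polyhedra beyond the dimension. Kociumaka and Polak \cite{KP} showed that the Bellman--Ford algorithm is optimal for the exact problem, under hypotheses that Alman and Vassilevska Williams \cite{AV} have since refuted. Our bound concerns formulations and is unconditional. Strong lower bounds for approximate formulations are known in the superpolynomial range \cite{BFPS,BM,CLRS,KMR,PP2}. In the polynomial range, the closest result is the near-cubic bound of Pelleriti and Pokutta \cite{PP1} for exact formulations of the spanning tree polytope. From \cite{CLRS,GLMWZ,KMR} we borrow two ideas: testing a nonnegative factorization against a signed measure, and cutting a factor into pieces that are fixed on a few coordinates and spread out on the others.

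Section 2 collects the tools. Section 3 proves both bounds in (\ref{main}). Section 4 deals with related polytopes and with semidefinite relaxations.

\section{Basic results}

A \emph{labeling} is a map $\ell:V\to\{0,\dots,p+1\}$ with $\ell(s)=0$ and $\ell(t)=p+1$. An arc $(u,v)$ is a \emph{jump} if $\ell(v)\ge\ell(u)+2$. In an undirected graph, an edge $[u,v]$ is a jump if $|\ell(u)-\ell(v)|\ge2$. Let $J(\ell)$ be the set of jumps. Every $(s,t)$-path with at most $p$ arcs satisfies the \emph{jump inequality}
\[x(J(\ell))\ge1 .\]
We write $[k]=\{1,\dots,k\}$, and $\mathbf 1(\cdot)$ for the indicator of a condition.

\begin{Lemma}[cf.\ Yannakakis \cite{Y}]\label{factor}
Let $Q$ be a polyhedron of size less than $N\le n^3$ that contains $P^p(D)$ and satisfies $x(J(\ell))\ge\varepsilon>0$ for all labelings. Then there are at most $N$ pairs of functions $\alpha_k\ge0$ and $\beta_k\in[n^{-7},1]$ such that
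\begin{equation}\label{fac}
0\ \le\ \sum_k\alpha_k(\ell)\beta_k(P)-\bigl(|P\cap J(\ell)|-\varepsilon\bigr)\ \le\ n^{-3}
\end{equation}
for all labelings $\ell$ and all $(s,t)$-paths $P$ with $p$ arcs. The same holds in undirected graphs.
\end{Lemma}

\begin{proof}
By Farkas' lemma, on the extended system $x(J(\ell))-\varepsilon$ is a nonnegative combination of the slacks and the constant $1$. Evaluating at a preimage of each path gives an exact nonnegative factorization with at most $N$ terms. Drop the terms with $\beta_k=0$ and scale the others so that $\max\beta_k=1$. Then $\alpha_k\le p$. Replacing $\beta_k$ by $\max\{\beta_k,n^{-7}\}$ increases the sum by at most $Npn^{-7}\le n^{-3}$.
\end{proof}

We use McDiarmid's inequality \cite{M}: if a function of independent variables changes by at most $c_e$ when the $e$-th variable is changed, then it deviates from its mean by more than $\lambda$ with probability at most $2\exp(-2\lambda^2/\sum_ec_e^2)$. We also need hypercontractivity. All norms in the next lemma refer to probability measures.

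\begin{Lemma}[see O'Donnell \cite{OD}, Chapters 9 and 10]\label{hyper}
Let $h\ge2$ be an integer.
\begin{itemize}
\item[(i)] A function $\varphi$ of independent uniform bits, with Fourier coefficients $\hat\varphi(S)$, satisfies $\sum_Sh^{-|S|}\hat\varphi(S)^2\le\|\varphi\|_{1+1/h}^2$.
\item[(ii)] A function $\varphi$ on a uniform space with $M$ points satisfies
\[(\E\varphi)^2+h^{-1}M^{-1+2/(h+1)}\Var\varphi\le\|\varphi\|_{1+1/h}^2 .\]
\end{itemize}
\end{Lemma}

Part (i) is the Bonami--Beckner inequality. Part (ii) is the General Hypercontractivity Theorem for one coordinate and exponent $h+1$. Such bounds tensorize: by Minkowski's integral inequality, a tensor product of positivity preserving contractions from $L^{1+1/h}$ to $L^2$ is again such a contraction.

The last lemma of this section says that functions from a space of small dimension cannot systematically prefer a randomly chosen member of each of many pairs. Its proof follows the offset Rademacher method of \cite{LRS}.

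\begin{Lemma}\label{twin}
Let $b$ disjoint pairs be ordered independently and uniformly at random as $(u_e,u'_e)$, $e\in[b]$. Let $\mathcal L$ be a fixed space of real functions on their $2b$ elements, of dimension at most $r$. Let $\eta,\zeta\in(0,1]$ and $0\le\theta\le1-\zeta$. Suppose that $f\in\mathcal L$, which may depend on the ordering, always satisfies $0\le f\le2$ and $f(u_e)\le\theta$ for all $e$. Then
\[\E\sum_{e}\Bigl(f(u'_e)-f(u_e)-\eta\bigl(\theta-f(u_e)\bigr)\Bigr)\le\frac{4r}{\eta}\ln\frac5\zeta+4\zeta b .\]
\end{Lemma}

\begin{proof}
Take a maximal $\zeta$-separated subset $\mathcal N$ of $\{f\in\mathcal L\mid0\le f\le2\}$ in the maximum norm. Comparing volumes gives $|\mathcal N|\le(5/\zeta)^r$. Replace $f$ by a nearest point of $\mathcal N$ and $\theta$ by $\theta+\zeta\le1$. This preserves $f(u_e)\le\theta$ and changes each summand by at most $4\zeta$.

For a fixed $f\in\mathcal N$, let $X_e$ be the $e$-th summand. We claim that
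\[\E\bigl[\mathbf 1(f(u_e)\le\theta)\exp(\eta X_e/4)\bigr]\le1 .\]
If one of the two values of $f$ on the pair exceeds $\theta$, the left side is at most $\frac12\exp(1/2)$. Otherwise $\sigma=\theta-f(u_e)$ and $\sigma'=\theta-f(u_e')$ lie in $[0,1]$, their sum is not random, and $X_e=(1-\eta)\sigma-\sigma'$. Hence $\E X_e=-\eta(\sigma+\sigma')/2$, $|X_e|\le 1$ and $X_e^2\le\sigma+\sigma'$. The claim follows from $\exp(x)\le1+x+x^2$ for $|x|\le1$.

Multiplying over $e$ and summing over $\mathcal N$, we find that the function actually chosen satisfies $\E\exp(\frac\eta4\sum_eX_e)\le|\mathcal N|$. Jensen's inequality completes the proof.
\end{proof}

\section{Size and gap of linear relaxations}

\subsection{A compressed layered formulation}

Add a loop of cost $0$ at $t$ and call the new arc set $A'$. Every path with at most $p$ arcs extends to a walk with exactly $p$ arcs. We regard time as a circle of length $p+1$, keep only $K$ equally spaced departure times, and impose flow conservation only at low frequencies.

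Let $K=2r+1\le p+2$, $\omega=\exp(2\pi\mathrm i/K)$ and $\vartheta^\tau=\exp(2\pi\mathrm i\tau/(p+1))$ for real $\tau$. Let $\delta^+(v)$ and $\delta^-(v)$ be the sets of arcs of $A'$ leaving and entering $v$. Consider the following system in $x\in\mathbb R^A$ and $z^0,\dots,z^{K-1}\in\mathbb R_+^{A'}$:
\begin{align}
\sum_k\omega^{jk}\bigl(z^k(\delta^+(v))-\vartheta^jz^k(\delta^-(v))\bigr)
&=\Bigl(1-\frac j{r+1}\Bigr)\bigl(\mathbf 1(v=s)-\vartheta^{jp}\mathbf 1(v=t)\bigr),\label{c1}\\
\sum_kz^k(A')&=p,\label{c2}\\
\sum_kz^k_e&\le x_e .\label{c3}
\end{align}
Here $v\in V$, $0\le j\le r$ and $e\in A$, and each complex equation stands for two real ones. For $K=1$ this is the flow formulation with a cardinality constraint.

\begin{Theorem}\label{upper}
For every digraph $D$, the projection of \emph{(\ref{c1})--(\ref{c3})} onto $x$ is a relaxation of $H^p(D)$ of size at most $K(m+1)+m$ and gap at most $5(p+1)/K$.
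\end{Theorem}

\begin{proof}
Let $\tau_k=k(p+1)/K$, and let
\[\Phi(\tau)=\sum_{|j|\le r}\Bigl(1-\frac{|j|}{r+1}\Bigr)\vartheta^{j\tau}\ \ge\ 0\]
be the Fej\'er kernel. Given an extended path with arcs $e_0,\dots,e_{p-1}$, let step $i$ contribute $\Phi(\tau_k-i)/K$ to $z^k_{e_i}$. Since $2r<K$,
\[\frac1K\sum_k\omega^{jk}\Phi(\tau_k-i)=\Bigl(1-\frac j{r+1}\Bigr)\vartheta^{ji}\qquad(0\le j\le r).\]
Thus (\ref{c1}) holds by telescoping. The case $j=0$ gives (\ref{c2}), and (\ref{c3}) for the incidence vector of the path. The projection is convex and closed upwards, so it contains $H^p(D)$.

To bound the gap, put
\[(\Phi*\varphi)(\tau)=\frac1{p+1}\int_{-(p+1)/2}^{(p+1)/2}\Phi(\sigma)\varphi(\tau-\sigma)\,d\sigma .\]
Let $\varphi_v$, $v\in V$, be real trigonometric polynomials of period $p+1$ and degree at most $r$. The equations (\ref{c1}) and their conjugates give
\begin{equation}\label{test}
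\sum_k\sum_{(u,v)\in A'}z^k_{uv}\bigl(\varphi_v(\tau_k+1)-\varphi_u(\tau_k)\bigr)=(\Phi*\varphi_t)(p)-(\Phi*\varphi_s)(0).
\end{equation}
Convolution with $\Phi$ fixes linear functions. By (\ref{c2}), the identity therefore remains true if $\tau/(p+1)$ is subtracted from every $\varphi_v$.

Let $c\ge0$. We may assume that its minimum over $H^p(D)$ is positive, and scale it to $1$. For $0\le i\le p$, let $d_v(i)$ be the minimum of $1$ and the least cost of an $(s,v)$-walk with at most $i$ arcs. Then $d_s\equiv0$ and $d_t\equiv1$. Define
\[\psi_v(\tau)=d_v(i)-b\qquad\text{if }\lfloor\tau+\tfrac12\rfloor=b(p+1)+i,\quad b\in\mathbb Z,\ 0\le i\le p .\]
We have $\psi_v(\tau+1)-\psi_u(\tau)\le c_{uv}$ for all $\tau$ and all $(u,v)\in A'$. For $i<p$ this is the shortest path inequality, and for $i=p$ the left side is $d_v(0)-1-d_u(p)\le0$. Moreover, $\psi_v(\tau)+\tau/(p+1)$ is periodic, and $\psi_t(\tau+p)-\psi_s(\tau)$ is the indicator of $[-\frac12,\frac12)$ modulo $p+1$.

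Apply (\ref{test}) to $\varphi_v=\Phi*\psi_v$. As $\Phi\ge0$ has mean $1$, the left side is at most $cx$. Hence
\[cx\ \ge\ \frac1{p+1}\sum_{|j|\le r}\Bigl(1-\frac{|j|}{r+1}\Bigr)^2\int_{-1/2}^{1/2}\vartheta^{j\tau}d\tau\ \ge\ \frac1{p+1}\cdot\frac K3\cdot\frac2\pi\ \ge\ \frac K{5(p+1)} .\]
Each integral is at least $2/\pi$ because $|j|\le(p+1)/2$.
\end{proof}

\subsection{Jump inequalities}

The lower bound needs only the jump inequalities, and only paths with exactly $p$ arcs.

\begin{Theorem}\label{lower}
For every $\delta>0$ there is $p_0$ with the following property. Let $p_0\le p\le n/2$ and $1\le\rho\le p$. Every polyhedron that contains $P^p(D_n)$ and satisfies $x(J(\ell))\ge1/\rho$ for all labelings $\ell$ has size at least $n^{2-\delta}p/\rho$. The same holds for the complete undirected graph $K_n$.
\end{Theorem}

The proof occupies the rest of Section 3. In Section 3.3 we show that the factorization (\ref{fac}) must contain terms which single out an arc between two nodes of equal label and charge about $1/\rho$ for it. There are about $n^2$ such arcs. On the other hand, a path can use almost $p$ of them and still make only two jumps. The terms must therefore also locate the arc within the path, up to about $\rho$ positions. Section 3.4 turns this into the additional factor $p/\rho$.

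\paragraph{Parameters.}
Assume $\delta\le1$ and fix an integer $h\ge32/\delta$. Implied constants depend only on $h$, and $o(\cdot)$ refers to $n\to\infty$, uniformly in $p$ and $\rho$. We take $p_0$, and hence $n$, large in terms of $h$. Put
\[d=2h,\qquad\mu=\lceil(2n)^{1/h}\rceil,\qquad\varepsilon=1/\rho\ge2/n,\qquad\eta=\frac1{8\mu},\qquad\zeta=n^{-3}.\]
Let the polyhedron have size $N-1$. We may assume that
\begin{equation}\label{small}
N\le\varepsilon n^3/\mu^{13},
\end{equation}
since otherwise there is nothing to prove. Fix a factorization (\ref{fac}). Its indices $k$ are called \emph{terms}. Everything below applies to $D_n$ and $K_n$ alike.

\paragraph{Paths.}
A \emph{row} consists of $h$ pairs of nodes, and the two nodes of a pair are \emph{twins}. A \emph{group} consists of $\mu^4$ rows, and a \emph{layer} of $g$ groups. We take $d$ layers, and in addition $g$ \emph{tails}, each of which is a sequence of $d$ nodes. All these nodes are distinct and different from $s$ and $t$. We choose $g$ as large as possible such that at most $n/4$ nodes are used, so $g=\Theta(n/\mu^4)$. Let $q=2^L$ be the largest power of two not exceeding $\max\{1,p/\mu^5\}$. Then
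\[q\ge p/(2\mu^5),\qquad2dq\le p-1,\qquad q(L+1)\le g/2 .\]
We also set aside a \emph{final sequence} of $p-1-2dq$ further nodes.

A \emph{route} is a matrix $(c_{ij})$, with $i\in[q]$ and $0\le j\le d$, whose entries lie in $[g]$ and are distinct within each column. A path \emph{follows} the route if it runs from $s$ through $q$ \emph{segments} and then through the final sequence to $t$. Segment $i$ visits one node of group $c_{ij}$ of layer $j$ for $j=1,\dots,d$, and then traverses tail $c_{i0}$. Its first $d$ nodes form its \emph{window}. Such a path is simple and has $p$ arcs.

For a route and a term $k$, choose a path following the route with probability proportional to $\beta_k$. We say that $k$ \emph{marks} segment $i$ of the route if some node appears in the window of that segment with probability greater than $\mu^{-3}$.

\begin{Lemma}\label{marks}
A term marks at most $\mu^7$ segments of any route.
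\end{Lemma}

\begin{proof}
The paths following the route form a product of $qd$ groups. Since $n^{-7}\le\beta_k\le1$, the distribution has relative entropy at most $7\ln n$ with respect to the uniform one. This is at least the sum of the relative entropies of its $qd$ marginals. In a marked segment, some marginal has total variation distance at least $\mu^{-3}/2$ from uniform. By Pinsker's inequality its relative entropy is at least $\mu^{-6}/2$. So at most $14\mu^6\ln n\le\mu^7$ segments are marked.
\end{proof}

\paragraph{Labelings.}
A \emph{context} $\Gamma$ consists of an index $i\in[q]$ and all entries of a route except $c_{i1},\dots,c_{id}$. Groups and tails that do not occur in $\Gamma$ are \emph{free}. A \emph{block} is a product $B$ of $d$ free groups, one from each layer. Thus a pair $(\Gamma,B)$ is the same as a route with a distinguished segment.

A \emph{colouring} $\xi$ gives each node of the layers a colour $0$ or $1$ so that twins have different colours. Given $\Gamma$ and $\xi$, we define a labeling $\ell(\Gamma,\xi)$. Count positions along a path from $0$ at $s$, and let $b=2d(i-1)$. The window of segment $i$ occupies positions $b+1,\dots,b+d$.
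\begin{itemize}
\item The terminals, the final sequence, and the nodes of the groups and tails in $\Gamma$ have positions determined by $\Gamma$. Such a node is labeled with its position if it comes before this window, and with its position plus one otherwise.
\item A node $u$ of a free group in layer $j$ is labeled $b+j+\xi(u)$.
\item The nodes of a free tail are labeled $b+d,b+d-1,\dots,b+1$, in this order.
\end{itemize}
Unused nodes get label $1$.

If a path follows $(\Gamma,B)$ and has window $v=(v_1,\dots,v_d)$ in segment $i$, we call $\xi(v)\in\{0,1\}^d$ its \emph{pattern}. Its number of jumps is the number of occurrences of $01$ in the word $0\,\xi(v)\,1$. We use the patterns
\[T_a=0^a1^{d-a}\quad(0\le a\le d),\qquad T_a^*=0^{a-1}\,1\,0\,1^{d-a-1}\quad(1\le a\le d-1).\]
The pattern $T_a$ gives one jump, and $T_a^*$ gives two.

\subsection{One segment}

Fix a context $\Gamma$ with index $i$. Let $\Omega$ be the union of its blocks. It is a product of $d$ sets of the same size $M=\Theta(n)$. Write $\alpha_k(\xi)=\alpha_k(\ell(\Gamma,\xi))$. For $v\in\Omega$, let $\bar\beta_k(v)$ be the average of $\beta_k$ over the paths with context $\Gamma$ and window $v$ in segment $i$. In expectations, $\xi$ and $v$ are independent and uniform.

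\begin{Lemma}\label{local}
There are sets of terms $\cK_a(\Gamma,B)$, for $a\in[d-1]$ and blocks $B$, with the following properties.
\begin{itemize}
\item[(i)] Every $k\in\cK_a(\Gamma,B)$ marks segment $i$ of $(\Gamma,B)$.
\item[(ii)] For fixed $k$ and $a$, the blocks $B$ with $k\in\cK_a(\Gamma,B)$ use at most $\mu^8$ different pairs of groups in layers $a$ and $a+1$.
\item[(iii)] For at least half of the blocks $B$ there is an $a$ such that $\cK=\cK_a(\Gamma,B)$ satisfies
\begin{equation}\label{rich}
\E\Bigl[\,\sum_{k\in\cK}\alpha_k(\xi)\bar\beta_k(v)\Bigm|v\in B,\ \xi(v)=T_a^*\Bigr]\ge\frac\varepsilon{4d}.
\end{equation}
\end{itemize}
\end{Lemma}

\begin{proof}
\emph{Construction.} We maintain a union of blocks $U\subseteq\Omega$ and, for each term $k$, a partition of $U$ into \emph{cells}, which may become empty. The \emph{weight} of a subset of a cell of $k$ is the sum of $\bar\beta_k$ over it. Each cell $C$ has a set $I(C)\subseteq[d]$ of at most three \emph{fixed} coordinates, on which all its windows agree. Initially $U=\Omega$, and each $k$ has two cells without fixed coordinates: the union of the blocks in which $k$ marks segment $i$, and its complement. We apply the following operations as long as one of them is possible.

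\emph{Splitting.} Suppose that $|I(C)|\le2$, $j\notin I(C)$, and the windows $v\in C$ with $v_j=u$ carry more than a fraction $\mu^{-3}$ of the weight of $C$. Move them to a new cell, a \emph{child} of $C$, with fixed coordinates $I(C)\cup\{j\}$.

\emph{Removal.} Let $B\subseteq U$ be a block and $a\in[d-1]$. Let $\cK$ be the set of terms having a cell $C$ with $I(C)=\{a,a+1\}$ that meets $B$. If (\ref{rich}) holds, put $\cK_a(\Gamma,B)=\cK$ and delete $B$ from $U$ and from all cells.

All sets $\cK_a(\Gamma,B)$ not defined by a removal are empty. The weight of a nonempty cell lies between $n^{-7}$ and $n^d$ and never increases. Hence a cell has at most $1+(d+7)\mu^3\ln n\le\mu^4$ children, and the process ends. The second initial cell is never split, because it remains a union of blocks in each of which no node carries more than a fraction $\mu^{-3}$ of the weight. So all children lie in marked blocks. During the whole process a term acquires at most $\mu^{4r}$ cells with $r\ge1$ fixed coordinates. This proves (i) and (ii).

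To prove (iii), suppose that $\kappa=|U|/|\Omega|>1/2$ at the end. Note that the final cells do not depend on any particular colouring.

\medskip
\emph{A signed test.} For a function $G(\xi,v)$ and a pattern $y$, put $G[y]=\E[G\mid\xi(v)=y]$. Under this conditioning, each of $\xi$ and $v$ is still uniform. With $w_a=\mu^{-|a-h|}$, define
\[\Psi(G)=w_0G[T_0]+w_dG[T_d]+\sum_{a=1}^{d-1}w_a\bigl(G[T_{a-1}]+G[T_{a+1}]-G[T_a^*]\bigr).\]
Let $F(\xi,v)=\mathbf 1(v\in U)\sum_k\alpha_k(\xi)\bar\beta_k(v)$. By (\ref{fac}), on $U$ this function equals $1-\varepsilon$ for the patterns $T_a$ and $2-\varepsilon$ for the patterns $T_a^*$, up to an error in $[0,\zeta]$. In particular, $F\le2$ for all these patterns. Since $w_h=1$ and $w_0=w_d\le\varepsilon/4$,
\begin{equation}\label{neg}
\Psi(F)\le-\kappa\varepsilon/2+o(\varepsilon).
\end{equation}

The function $F$ is the sum of the contributions $\alpha_k(\xi)\bar\beta_k(v)\mathbf 1(v\in C)$ of all cells. For each $\xi$ we sort these contributions into four classes:
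\[F=F_3+\sum_{a=1}^{d-1}S_a+\sum_{a=1}^{d-1}R_a+F_0 .\]
Cells with three fixed coordinates go to $F_3$. A cell with $I(C)=\{a,a+1\}$ goes to $S_a$ if its fixed nodes have colours $1,0$, and to $R_a$ if they have colours $0,1$. All other cells go to $F_0$. We bound $\Psi$ from below on each class.

\medskip
\emph{The class $F_3$.} Its cells cover a fraction at most $N\mu^{12}/M^3$ of $\Omega$. By (\ref{small}) and $F\le 2$, we have $F_3[y]=o(\varepsilon)$ for every pattern $y$ in $\Psi$.

\medskip
\emph{The classes $S_a$.} The only pattern in $\Psi$ with $1,0$ at positions $a,a+1$ is $T_a^*$. As no removal is possible, $S_a[T_a^*]\le\kappa\varepsilon/(4d)$. Therefore
\begin{equation}\label{S}
\sum_a\Psi(S_a)\ge-\kappa\varepsilon/4 .
\end{equation}

\medskip
\emph{The class $F_0$.} Let $C$ be a nonempty cell with $|I(C)|\le2$, and condition on the colours in the layers of $I(C)$. Let $Y$ be the set of patterns compatible with the colours of the fixed nodes. For $y\in Y$, the fraction of the weight of $C$ that has pattern $y$ has mean $2^{|I(C)|-d}$. Exchanging the colours of a pair of twins outside these layers changes this fraction by at most the relative weight of the windows through that pair. As no splitting is possible, these relative weights are at most $2\mu^{-3}$, and their sum is at most $d$. By McDiarmid's inequality, the fraction is within a factor $1\pm\eta$ of its mean, except with probability $\exp(-\Omega(\mu))$.

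By (\ref{small}) there are at most $n^3$ such cells. So the estimate holds for all cells and patterns simultaneously, except with probability at most $\zeta$. The exceptional colourings contribute $O(\zeta)$ to each $F_0[y]$ occurring in $\Psi$.

Fix a nonexceptional $\xi$ and a cell that goes to $F_0$. Its contribution to $F_0[y]$, conditionally on $\xi$, has the form $\gamma(y)=\lambda(1\pm\eta)\mathbf 1_Y(y)$, where $\lambda\ge0$ does not depend on $y$. For $1\le a\le d-1$ we have
\[\mathbf 1_Y(T_{a-1})+\mathbf 1_Y(T_{a+1})-\mathbf 1_Y(T_a^*)\ge\mathbf 1_Y(T_a).\]
Indeed, these four patterns read $11$, $00$, $10$, $01$ at positions $a,a+1$ and agree elsewhere. This gives equality unless $I(C)=\{a,a+1\}$. In that case the two fixed colours are equal, so $Y$ contains neither $T_a$ nor $T_a^*$.

Put $W=\sum_{a=0}^dw_a\mathbf 1_Y(T_a)$. Applying $\Psi$ to functions of the pattern, we get $\Psi(\mathbf 1_Y)\ge W$. The positive summands of $\Psi(\mathbf 1_Y)$ add up to at most $2\mu W$. Hence the negative ones add up to at most $2\mu W$ in absolute value, and
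\[\Psi(\gamma)\ge\lambda(W-4\mu\eta W)=\lambda W/2\ge\frac14\sum_aw_a\gamma(T_a).\]
Summing over the cells and averaging over $\xi$, we obtain
\begin{equation}\label{F0}
\Psi(F_0)\ge\frac14\sum_{a=0}^dw_aF_0[T_a]-o(\varepsilon).
\end{equation}

\medskip
\emph{The classes $R_a$.} The patterns in $\Psi$ with $0,1$ at positions $a,a+1$ are $T_a$ and the patterns $T^*_{a'}$ with $a'\in\{a-1,a+1\}\cap[d-1]$. Hence
\[\Psi(R_a)=\sum_{a'}w_{a'}\bigl(R_a[T_a]-R_a[T^*_{a'}]\bigr).\]
Fix $a'$. The patterns $T_a$ and $T_{a'}^*$ differ in a single coordinate $j\in\{a-1,a+2\}$. Condition on the nodes of $v$ outside layer $j$ and on the colouring outside layer $j$, compatibly with $T_a$.

Consider the nodes of layer $j$ that complete $v$ to a window in $U$. They come in pairs of twins, since $U$ is a union of blocks. In each pair, let $u_e$ be the twin that gives pattern $T_a$ and $u'_e$ the other one. Let $f$ be $R_a$ as a function of $v_j$. Then $0\le f\le2$ and $f(u_e)\le\theta:=1-\varepsilon+\zeta$. Moreover, $f$ lies in the span of the restrictions of the functions $\bar\beta_k\mathbf 1_C$, where $C$ ranges over the cells with $I(C)=\{a,a+1\}$ whose fixed nodes are $v_a,v_{a+1}$. This space does not depend on the colouring. Its dimension, averaged over $v_a$ and $v_{a+1}$, is at most $N\mu^8/M^2$.

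Apply Lemma \ref{twin}, divide by the number $M/2$ of free pairs in layer $j$, and average over the conditioning. By (\ref{small}), this gives
\[R_a[T_{a'}^*]-R_a[T_a]-\eta\bigl(\kappa\theta-R_a[T_a]\bigr)\le O\Bigl(\frac{N\mu^9\ln n}{M^3}+\zeta\Bigr)=o(\varepsilon).\]
For the pattern $T_a$ we have $F=F_3+R_a+F_0$, so $\kappa\theta-R_a[T_a]\le F_0[T_a]+o(\varepsilon)$. Since $\sum_{a'}w_{a'}\le2\mu w_a$, we conclude that
\begin{equation}\label{R}
\Psi(R_a)\ge-\tfrac14w_aF_0[T_a]-o(\varepsilon).
\end{equation}

\medskip
Adding (\ref{S}), (\ref{F0}), (\ref{R}) and the estimate for $F_3$ yields $\Psi(F)\ge-\kappa\varepsilon/4-o(\varepsilon)$. As $\kappa>1/2$, this contradicts (\ref{neg}).
\end{proof}

\subsection{All segments}

Apply Lemma \ref{local} to every context. There is an $a\in[d-1]$ such that (\ref{rich}) holds with $\cK=\cK_a(\Gamma,B)$ for a fraction at least $1/(2d)$ of all routes with a distinguished segment. We fix this $a$. In order to compare different segments, we build one route for each of them from common random data.

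\paragraph{Coupled routes.}
The dyadic intervals of $[q]$ are obtained by repeated halving. For $i,i'\in[q]$, let $2^{\Delta(i,i')}$ be the length of the smallest dyadic interval containing both. Choose independent uniformly random injections
\[\pi_j:[q]\times\{0,\dots,L\}\to[g]\qquad(0\le j\le d).\]
Let $\mathbf c(i)$ be the route with entry $\pi_j(\iota,\Delta(\iota,i))$ in segment $\iota$ and column $j$. Let $\Gamma_i$ be its context at segment $i$.

Let $\cE$ be the set of pairs $(e_1,e_2)\in[g]^2$ with $e_1$ outside the image of $\pi_a$ and $e_2$ outside the image of $\pi_{a+1}$. Its cardinality is not random and is at least $g^2/4$. For $e\in\cE$, let $\mathbf c(i,e)$ arise from $\mathbf c(i)$ by putting $e$ into columns $a,a+1$ of segment $i$. Thus $\mathbf c(i,e)=(\Gamma_i,B)$ for a block $B$, and we write $\cK(i,e)=\cK_a(\Gamma_i,B)$. For fixed $i$ and uniform $e\in\cE$, the route $\mathbf c(i,e)$ is uniformly distributed, by symmetry.

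\paragraph{Coupled colourings and paths.}
Independently of $\pi$, choose a uniformly random \emph{leader} in every row, and denote this choice by $\sigma$. The \emph{base colour} is $1$ in layers $1,\dots,a$ and $0$ in layers $a+1,\dots,d$. Call a group \emph{reversed for $i$} if it occurs in segment $i$ of $\mathbf c(i)$ and lies outside layers $a$ and $a+1$.

Given $\pi$ and $\sigma$, let $\xi_i$ be a uniformly random colouring subject to the following rule. Leaders in groups reversed for $i$ get the opposite of their base colour, and all other leaders get their base colour. Independently, let $P_{i,e}$ follow $\mathbf c(i,e)$ through a uniformly random leader of each group. Under $\xi_i$, the window of $P_{i,e}$ in segment $i$ has pattern $T_a^*$. Define
\begin{gather*}
A_k(i)=\E[\alpha_k(\ell(\Gamma_i,\xi_i))\mid\pi,\sigma],\qquad B_k(i,e)=\E[\beta_k(P_{i,e})\mid\pi,\sigma],\\
X(i,i',e)=\sum_{k\in\cK(i',e)}A_k(i)B_k(i',e).
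\end{gather*}
In the next two lemmas, expectations are taken over $\pi$, $\sigma$ and a uniform $e\in\cE$.

\begin{Lemma}\label{diag}
$\displaystyle\sum_{i}\E\sqrt{X(i,i,e)}=\Omega\bigl(q\sqrt\varepsilon/\mu\bigr)$.
\end{Lemma}

\begin{proof}
Fix $i$, $\pi$ and $e$ such that $\mathbf c(i,e)=(\Gamma_i,B)$ satisfies (\ref{rich}), and write $X=X(i,i,e)$. By the choice of $a$, it suffices to show that $\E_\sigma\sqrt X=\Omega(\sqrt\varepsilon/\mu)$.

Let $\xi$ be the restriction of $\xi_i$ to the free groups. The labeling depends only on this restriction. Let $u$ be the tuple of nodes that $P_{i,e}$ visits in the groups of $\Gamma_i$. Let $f(\xi,u)$ be the average of $\sum_{k\in\cK(i,e)}\alpha_k\beta_k$ over the paths through $u$ whose window in $B$ has pattern $T_a^*$. Then $0\le f\le2$.

When $\sigma$ is random, $\xi$ and $u$ are independent and uniform. Given both, the window of $P_{i,e}$ is uniform among the windows in $B$ with pattern $T_a^*$. Hence
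\[\E X=\E f\ge\varepsilon/(4d).\]
The windows consisting of leaders form a fraction $h^{-d}$ of the windows in $B$ with that pattern. Therefore $X\le h^d\,\E[f\mid\sigma]$.

The map $f\mapsto\E[f\mid\sigma]$ is a tensor product of conditional expectations, one for each free row and one for each group of $\Gamma_i$. We check that each factor is a contraction from $L^{1+1/h}$ to $L^2$.

The colouring of a free row consists of $h$ uniform bits, and its leader reveals a random one of them. So the conditional expectation of a function $\varphi$ of these bits has second moment $\hat\varphi(\emptyset)^2+h^{-1}\sum_j\hat\varphi(\{j\})^2$, and Lemma \ref{hyper}(i) applies.

For a function $\varphi$ on a group of $\Gamma_i$, the conditional expectation is the average of $\varphi$ over $\mu^4$ independent leaders. Its second moment is at most $(\E\varphi)^2+\mu^{-4}\Var\varphi$. Lemma \ref{hyper}(ii) applies, because $\mu^{-4}\le h^{-1}(d\mu^4)^{-1+2/(h+1)}$ for large $n$.

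Since $f\le 2$ and $\E f=\Omega(1/n)$, it follows that
\[\E X^2\le h^{2d}\|f\|_{1+1/h}^2=O\bigl((\E f)^{2-2/(h+1)}\bigr)=O\bigl(\mu^2(\E f)^2\bigr).\]
H\"older's inequality now gives $\E\sqrt X\ge(\E X)^{3/2}(\E X^2)^{-1/2}=\Omega(\sqrt\varepsilon/\mu)$.
\end{proof}

\begin{Lemma}\label{offdiag}
For every $i$ we have $\displaystyle\sum_{i'}\E X(i,i',e)\le2(L+1)\mu^7$.
\end{Lemma}

\begin{proof}
We have $X(i,i,e)\le2$. Fix $l\in[L]$, and let $\Lambda$ be the dyadic interval of length $2^l$ containing $i$. We show that the indices $i'$ with $\Delta(i,i')=l$ contribute at most $2\mu^7$ together.

For such an $i'$, we have $\Delta(\iota,i)=\Delta(\iota,i')$ if and only if $\iota\notin\Lambda$. So $\mathbf c(i',e)$ agrees with $\mathbf c(i)$ in the segments outside $\Lambda$. In the segments of $\Lambda$, it uses only groups and tails that occur nowhere in $\mathbf c(i)$. By symmetry, given $\mathbf c(i)$, it is uniform among the routes with these two properties. Consequently, the joint distribution of $\mathbf c(i)$, $\xi_i$, $\mathbf c(i',e)$ and $P_{i',e}$ is the same for all these $i'$. Denote the resulting random labeling, second route and path by $\ell$, $\mathbf c'$ and $P$. By Lemma \ref{local}(i) and Lemma \ref{marks},
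\begin{align*}
\sum_{i':\,\Delta(i,i')=l}\E X(i,i',e)
&\le\E\sum_k\alpha_k(\ell)\beta_k(P)\cdot\bigl|\{i'\mid k\text{ marks segment }i'\text{ of }\mathbf c'\}\bigr|\\
&\le\mu^7\,\E\sum_k\alpha_k(\ell)\beta_k(P).
\end{align*}

It remains to count the jumps of $P$. Before and after the segments of $\Lambda$, its labels increase by one at each step. Within these segments, $P$ uses free tails and leaders of free groups that are not reversed for $i$. Each of these windows has pattern $1^a0^{d-a}$ and so contains no jump. A free tail leads from the label of a node in layer $d$ to that of a node in layer $1$ in steps of absolute value at most one. Hence only the arcs entering and leaving this stretch can be jumps. By (\ref{fac}), the last expectation is at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $\pi$ and $\sigma$. By Lemma \ref{local}(ii), for each $k$ and $i$ there are at most $\mu^8$ pairs $e$ with $k\in\cK(i,e)$. Subadditivity of the square root and two applications of the Cauchy--Schwarz inequality give
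\begin{align*}
\sum_{i,e}\sqrt{X(i,i,e)}
&\le\sum_k\ \sum_{(i,e):\,k\in\cK(i,e)}\sqrt{A_k(i)B_k(i,e)}\\
&\le\sum_k\Bigl(\mu^8\sum_iA_k(i)\Bigr)^{1/2}\Bigl(\sum_{(i',e):\,k\in\cK(i',e)}B_k(i',e)\Bigr)^{1/2}\\
&\le\mu^4\Bigl(N\sum_{i,i',e}X(i,i',e)\Bigr)^{1/2}.
\end{align*}
Take expectations, and use Jensen's inequality and Lemmas \ref{diag} and \ref{offdiag}:
\[\Omega\bigl(q|\cE|\sqrt\varepsilon/\mu\bigr)\le\mu^4\bigl(2Nq|\cE|(L+1)\mu^7\bigr)^{1/2}.\]
Since $q\ge p/(2\mu^5)$ and $|\cE|=\Omega(n^2/\mu^8)$, we obtain
\[N=\Omega\Bigl(\frac{\varepsilon q|\cE|}{\mu^{17}\ln n}\Bigr)=\Omega\Bigl(\frac{n^2p}{\rho\,\mu^{30}\ln n}\Bigr).\]
As $\mu=O(n^{\delta/32})$, this gives $N-1\ge n^{2-\delta}p/\rho$ for large $n$.
\end{proof}

We can now state (\ref{main}) precisely.

\begin{Theorem}\label{tradeoff}
There is an absolute constant $C$ such that, for every $\delta>0$, all sufficiently large $n$, and all $1\le\rho\le p\le n/2$,
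\[n^{2-\delta}\,\frac p\rho\ \le\ \xc_\rho(H^p(D_n))\ \le\ C\,n^2\,\frac p\rho .\]
\end{Theorem}

\begin{proof}
For $\rho<5$, the exact layered formulation gives the upper bound. For $\rho\ge5$, use Theorem \ref{upper} with the least odd $K\ge5(p+1)/\rho$.

A relaxation with gap at most $\rho$ contains $P^p(D_n)$ and satisfies $x(J(\ell))\ge1/\rho$. So Theorem \ref{lower} gives the lower bound for $p\ge p_0$. The relaxation is also full-dimensional and lies in the nonnegative orthant. Its size is therefore at least the number of arcs, which suffices for $p<p_0$.
\end{proof}

\begin{Remark}
The lower bound determines the exponent. It does not improve on the dimension bound when $p/\rho=n^{o(1)}$, and we do not know whether the factor $n^{-\delta}$ can be replaced by a constant.
\end{Remark}

\section{Relaxations of related polytopes}

\subsection{Undirected paths and paths of prescribed length}

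\begin{Corollary}
Theorem \emph{\ref{tradeoff}} also holds for the undirected dominant $H^p(K_n)$.
\end{Corollary}

\begin{proof}
The lower bound follows in the same way from the undirected case of Theorem \ref{lower}. For the upper bound, project a directed relaxation by $y_{uv}=x_{uv}+x_{vu}$.
\end{proof}

For the polytopes $P^p$ and $P^{\le p}$ studied in \cite{S}, define the gap of a relaxation as before, with respect to nonnegative costs. Only the lower bound is asserted for them.

\begin{Corollary}
Let $\delta$, $p$, $n$ and $\rho$ be as in Theorem \emph{\ref{lower}}. Every relaxation with gap at most $\rho$ of one of the polytopes $P^p(D_n)$, $P^{\le p}(D_n)$, $P^p(K_n)$, $P^{\le p}(K_n)$ has size at least $n^{2-\delta}p/\rho$. This remains true if the gap is required only for costs in $\{0,1\}$.
\end{Corollary}

\begin{proof}
The incidence vector of $J(\ell)$ is a $0/1$ cost vector whose minimum over each of these polytopes is at least $1$.
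\end{proof}

\subsection{A semidefinite relaxation}

Linearity is essential in Theorem \ref{lower}. The next construction uses the familiar fact that a $0/1$-valued slack equals its own square (see, e.g., \cite{FMPTW}).

\begin{Theorem}
For every digraph $D$ there is a system of linear equations and one semidefinite constraint of order $m+(p+1)n$ whose projection contains $P^{\le p}(D)$ and satisfies all jump inequalities.
\end{Theorem}

\begin{proof}
Take unit vectors $\mathbf e_{uv}$ for the arcs and $\mathbf f_{v,i}$ for $v\in V$, $0\le i\le p$. For an $(s,t)$-path $P=(v_0,\dots,v_r)$ with $r\le p$ and incidence vector $\chi^P$, put
\[\mathbf w_i=\mathbf e_{v_{i-1}v_i}+\mathbf f_{v_{i-1},i-1}-\mathbf f_{v_i,i},\qquad Y^P=\sum_{i=1}^r\mathbf w_i\mathbf w_i^{\mathsf T}.\]
Require that $(x,Y)$ lie in the affine hull of the pairs $(\chi^P,Y^P)$ and that $Y$ be positive semidefinite. All these paths are feasible.

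Given a labeling $\ell$, let $\mathbf b$ have entry $\mathbf 1((u,v)\in J(\ell))$ at an arc $(u,v)$ and entry $\mathbf 1(\ell(v)>i)$ at $(v,i)$. If $(v_{i-1},v_i)$ is not a jump, then $\ell(v_i)>i$ implies $\ell(v_{i-1})>i-1$. If it is a jump, the converse implication holds. In both cases $\mathbf b^{\mathsf T}\mathbf w_i\in\{0,1\}$. Hence
\[\mathbf b^{\mathsf T}Y^P\mathbf b=\sum_i\mathbf b^{\mathsf T}\mathbf w_i=|P\cap J(\ell)|-1 .\]
This identity extends to the affine hull, so $x(J(\ell))-1=\mathbf b^{\mathsf T}Y\mathbf b\ge0$.
\end{proof}

For $p=\lfloor n/2\rfloor$, a matrix of order $O(n^2)$ thus enforces all jump inequalities of $D_n$ exactly. By Theorem \ref{lower}, a linear program needs $n^{3-o(1)}$ inequalities to enforce them within any constant factor.

\end{document}
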